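# Generalized Belief Propagation Beyond Fundamental Cycle Bases: Tree Exactness and Lower Bounds for Zero-Field Potts Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what exactness on trees guarantees for Generalized Belief Propagation (GBP) on structured region graphs whose inner regions are edges and nodes. We attach to each such region graph an integer $\delta\ge 0$, its *excess*. It vanishes for every cycle basis, fundamental or not. We show that the Kikuchi optimum is exact on every embedded tree if and only if $\delta=0$. Our main result is that the same integer governs models with loops. For ferromagnetic $q$-state Potts models in zero field, GBP started from uniform messages converges, and its estimates of the partition function $Z$ increase monotonically. The supremum over all couplings of the ratio of the final estimate to $Z$ is exactly $q^{\delta}$, and the same holds for the Kikuchi optimum over shift-invariant beliefs. So for these models, GBP on any cycle basis gives a lower bound on $Z$ that is at least as accurate as belief propagation started from uniform messages. Finally, we show that a fundamental cycle basis is tree robust if and only if GBP has no incorrect fixed point on any embedded tree.

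## 1 Introduction

GBP [20] improves on loopy belief propagation (BP) by passing messages between larger regions of a Markov network (MN). A poor choice of regions can make it less accurate than BP, and the choice is still made largely by rules of thumb [15].

Several principles have been proposed. Yedidia et al. [20] asked that the counting numbers sum to one. Welling, Minka and Teh [19] introduced structured region graphs (SRGs) and non-singularity. They observed that adding loop regions eventually becomes harmful, and that requiring non-singularity stops the degradation. Gelfand and Welling [5] argued that the loops should form a fundamental cycle basis, and preferably a *tree robust* one, so that GBP is exact on every tree embedded in the MN. Furtlehner and Decelle [4] proposed minimum cycle bases instead. The conditions of [5, 19, 20] concern degenerate models, whose interactions are absent, infinitely strong or supported on a tree. Their value for other models was assessed by experiment.

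More is known for BP. Ruozzi [12] proved the conjecture of [14] that the Bethe approximation is a lower bound on $Z$ for attractive binary models. He extended the bound to ferromagnetic Potts models with uniform fields [13]. Weller and Jebara [17] showed that clamping a variable improves the bound for attractive binary pairwise models. These results concern the Bethe entropy, and do not say which choices of overlapping loops preserve a bound.

We connect the two lines of work through one integer, the excess $\delta$. It is the largest amount by which the regions overcount the independent cycles of a subgraph. We prove the following.

* The Kikuchi optimum is exact on all embedded trees, for arbitrary positive pairwise potentials, if and only if $\delta=0$ (Theorem 1).
* For zero-field ferromagnetic Potts models on any graph, the Kikuchi estimate at any shift-invariant beliefs is at most $q^\delta Z$ (Theorem 2). GBP from uniform messages converges, improves on BP from uniform messages whenever $\delta=0$, and attains the factor $q^\delta$ in the worst case (Theorem 3).
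* Among fundamental bases, tree robustness is necessary as well as sufficient for the absence of incorrect fixed points on trees (Theorem 4).

Thus, for this family of models, a region graph always gives a lower bound precisely when its optimum is exact on trees. Neither non-singularity nor tree robustness is needed for the bound.

The proof of Theorem 2 combines graph covers [16] with the random-cluster expansion, following [13]. The new difficulty is that a cover of the region graph need not come from a cover of the MN, and its constraints can become dependent. We show that when $\delta=0$ these dependencies have no exponential cost on average.

## 2 Structured Region Graphs

Let $G=(V,E)$ be a connected simple graph with $n$ nodes and $m$ edges. Each variable takes values in $\mathbb Z_q$, where $q\ge2$, and

$$p(\mathbf x)=\frac1Z\prod_{i\in V}\psi_i(x_i)\prod_{ij\in E}\psi_{ij}(x_i,x_j)$$

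with strictly positive potentials. A *model on* a spanning tree $T$ has $\psi_e\equiv1$ for all $e\notin T$.

For $F\subseteq E$, let $c(F)$ be the number of components of $(V,F)$. Let $\mu(F)=|F|-n+c(F)$ be its cycle rank, and write $\mu=\mu(E)$.

DEFINITION 1. *An* Edge-SRG *has outer regions $A_1,\dots,A_L\subseteq E$, each the edge set of a connected subgraph with node set $V_a$. Its inner regions are the edges and nodes of $G$. It is a* Loop-SRG *if every $A_a$ is a cycle.*

The beliefs $b$ are distributions $b_a$, $b_e$ and $b_i$ on the regions. Each $b_a$ has marginal $b_e$ on every $e\in A_a$, and each $b_e$ has marginals $b_i$ on its ends. Let $d_e$ be the number of outer regions containing $e$. The counting numbers $\kappa_R$ are $1$ for outer regions and $1-d_e$ for edges, and are given by the usual recursion for nodes [20].

Let $H$ denote entropy and $I_e$ the mutual information of $b_e$. For a connected subgraph $A$, its Bethe entropy is $H_B(A)=\sum_{i\in V(A)}H(b_i)-\sum_{e\in A}I_e$. Collecting terms, the Kikuchi entropy $\sum_R\kappa_RH(b_R)$ equals

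$$H_K(b)=H_B(E)+\sum_a\big[H(b_a)-H_B(A_a)\big].\tag{1}$$

The negative free energy and the Kikuchi optimum are

$$\Phi(b)=\sum_i\mathbb E_{b_i}\log\psi_i+\sum_e\mathbb E_{b_e}\log\psi_e+H_K(b),\qquad Z_K=\exp\max_b\Phi(b).$$

GBP fixed points with strictly positive beliefs are the interior stationary points of $\Phi$ [19, 20].

We use two standard facts about a tree $T$. First, a distribution on its nodes has entropy at most $H_B(T)$, and the gap is its KL divergence from the Markov distribution on $T$ with the same edge marginals. Second, the Bethe objective of a model on $T$ has a unique stationary point. That point is the unique maximizer, consists of the exact marginals, and has value $\log Z$.

## 3 The Excess of a Region Graph

For $F\subseteq E$ let

$$\nu(F)=\sum_a\mu(A_a\cap F),\qquad \nu=\nu(E).$$

In a Loop-SRG, $\nu(F)$ is the number of loops contained in $F$. By (1), the counting numbers sum to $1-\mu+\nu$.

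DEFINITION 2. *The* excess *of an Edge-SRG, and its excess with respect to a spanning tree $T$, are*

$$\delta=\max_{F\subseteq E}\,[\nu(F)-\mu(F)],\qquad \delta_T=\max_{T\subseteq F\subseteq E}[\nu(F)-\mu(F)].$$

Taking $F=T$ shows that $\delta_T\ge0$. Any $F$ can be made connected and spanning by adding edges that create no cycle, so $\delta=\max_T\delta_T$.

If the loops of a Loop-SRG are linearly independent over some field, then at most $\mu(F)$ of them lie in $F$. Hence **every cycle basis has $\delta=0$**. The next lemma turns the excess into an assignment of edges to regions.

LEMMA 1. *For every spanning tree $T$ there are disjoint sets $D_a\subseteq A_a\setminus T$ such that each graph $(V_a,A_a\setminus D_a)$ is connected and $\sum_a|D_a|=\nu-\delta_T$.*

*Proof.* The sets $D\subseteq A_a\setminus T$ whose removal leaves region $a$ connected are the independent sets of a matroid on $E\setminus T$. Its rank function is $r_a(X)=\mu(A_a)-\mu(A_a\setminus X)$. By the matroid union theorem [2], the largest total size of disjoint independent sets is

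$$\min_{X\subseteq E\setminus T}\Big[\,|(E\setminus T)\setminus X|+\sum_ar_a(X)\Big].$$

Put $F=E\setminus X$. Then $F\supseteq T$ and $|F\setminus T|=\mu(F)$, so the bracket equals $\mu(F)+\nu-\nu(F)$. □

For a Loop-SRG, $\delta_T=0$ therefore means that each loop can be matched to its own off-tree edge. Matching conditions also arise in the study of concavity of Kikuchi entropies [9]. We fix one choice of the sets $D_a$ for each $T$, and write $D=\bigcup_aD_a$.

## 4 Exactness on Embedded Trees

THEOREM 1. *For every Edge-SRG and spanning tree $T$, the supremum of $Z_K/Z$ over models on $T$ is $q^{\delta_T}$. If $\delta_T=0$, then $Z_K=Z$ for every model on $T$, and every maximizer of $\Phi$ is exact on the nodes and edges of $T$.*

*Proof.* Let $T_a$ be a spanning tree of $(V_a,A_a\setminus D_a)$. Since $H(b_a)\le H_B(T_a)$ and $I_e\le\log q$,

$$H(b_a)-H_B(A_a)\le\sum_{e\in A_a\setminus T_a}I_e\le\sum_{e\in D_a}I_e+\big(\mu(A_a)-|D_a|\big)\log q .$$

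The sets $D_a$ are disjoint and avoid $T$. Substituting in (1) gives

$$H_K(b)\le H_B(T)+\delta_T\log q.\tag{2}$$

Hence $Z_K\le q^{\delta_T}Z$ for models on $T$.

Suppose $\delta_T=0$, so that $T_a=A_a\setminus D_a$. Give the nodes and the edges of $T$ their exact marginals. Give each off-tree edge outside $D$ the product of its node marginals. The possible beliefs on the edges of $D$ form a compact convex set.

Given such beliefs, let $b_a$ be the Markov distribution on $T_a$, and replace $b_e$, for $e\in D_a$, by the marginal of $b_a$. This map is continuous, so it has a fixed point by Brouwer's theorem. There the beliefs are consistent and (2) is an equality. Thus $Z_K=Z$. By (2), every maximizer of $\Phi$ also maximizes the Bethe objective on $T$, so it is exact on $T$.

It remains to approach $q^{\delta_T}$. Let $F\supseteq T$ be inclusion-maximal with $\nu(F)-\mu(F)=\delta_T$. No edge of $A_a\setminus F$ has its ends connected in $A_a\cap F$, because adding it would raise $\mu$ by one and $\nu$ by at least one.

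Take uniform node beliefs. Make the two ends of $e$ equal for $e\in F$, and independent otherwise. Under $b_a$, give the components of $(V_a,A_a\cap F)$ independent uniform values. These beliefs are consistent, and (1) gives

$$H_K=\big(1-\mu(F)+\nu(F)\big)\log q=(1+\delta_T)\log q.$$

With $\psi_i\equiv1$ and $\psi_{ij}=1+w\mathbf 1[x_i=x_j]$ on $T$, we get $Z_K\ge q^{1+\delta_T}(1+w)^{n-1}$ and $Z=q(q+w)^{n-1}$. Let $w\to\infty$. □

## 5 Lower Bounds for Potts Models

In this section $\psi_i\equiv1$ and $\psi_{ij}=1+w_{ij}\mathbf 1[x_i=x_j]$ with $w_{ij}\ge0$. This is the ferromagnetic Potts model in zero field, and $q=2$ is the Ising model. Writing $w^F=\prod_{e\in F}w_e$, the random-cluster expansion [6] is

$$Z=\sum_{F\subseteq E}w^Fq^{c(F)}=Z_{BP}\;\mathbb E\,q^{\mu(\mathbf F)},\qquad Z_{BP}=q^{1-\mu}\prod_e(q+w_e).\tag{3}$$

Here $\mathbf F$ contains each edge independently with probability $\rho_e=w_e/(q+w_e)$. The quantity $Z_{BP}$ is the estimate of BP started from uniform messages.

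### 5.1 Shift-Invariant Beliefs

Beliefs are *shift-invariant* if they are unchanged when the same constant is added to all variables. The true marginals have this property, and the GBP updates preserve it. Let $Z_{sym}$ be the maximum of $e^{\Phi(b)}$ over shift-invariant $b$.

Orient the edges and put $s_e=x_j-x_i$ for $e=(i,j)$, as in the dual descriptions of these models [3]. Let $K_a\le\mathbb Z_q^{A_a}$ be the group of difference vectors of configurations on $V_a$. A shift-invariant $b_a$ corresponds to a distribution $\beta_a$ on $K_a$, and $b_e$ to a distribution $\beta_e$ on $\mathbb Z_q$. In both cases $H(b)=\log q+H(\beta)$. Therefore

$$\Phi=(1-\mu+\nu)\log q+\sum_e\mathbb E_{\beta_e}\log\big(1+w_e\mathbf 1[s_e=0]\big)+\sum_aH(\beta_a)+\sum_e(1-d_e)H(\beta_e).\tag{4}$$

Apart from the constant, this is the Bethe objective of a factor graph $\mathcal N$. Its variables are the $s_e$, with weights $1+w_e\mathbf 1[s_e=0]$, and its factors are the constraints $s_{A_a}\in K_a$. Writing $Z_B$ for the Bethe optimum,

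$$Z_{sym}=q^{1-\mu+\nu}Z_B(\mathcal N).\tag{5}$$

### 5.2 Bounding the Kikuchi Estimate

A random $k$-cover of a factor graph has $k$ copies of each variable and each factor. Every incidence is lifted by an independent uniform permutation. We use two published results.

**Fact A** (Vontobel [16]). For a factor graph with finite alphabets and nonnegative factors, $Z_B=\limsup_k(\mathbb E\,Z(\text{$k$-cover}))^{1/k}$.

**Fact B** (Ruozzi [12, Theorem 3.8]). Let $g\ge0$ be a function on subsets of $E\times[k]$ with $g(B)g(B')\le g(B\cup B')g(B\cap B')$. Let $f\ge0$ be a function on subsets of $E$. For $B\subseteq E\times[k]$, let $k_e$ be the number of copies of $e$ in $B$, and let $F_j=\{e:k_e\ge j\}$. If $g(B)\le\prod_{j=1}^kf(F_j)$ for all $B$, then $\sum_Bg(B)\le(\sum_Ff(F))^k$.

THEOREM 2. *For every Edge-SRG and every zero-field ferromagnetic Potts model, $Z_{sym}\le q^{\delta}Z$.*

*Proof.* Fix a $k$-cover of $\mathcal N$. The assignments that satisfy its constraints form a subgroup $\Omega$ of $\mathbb Z_q^{E\times[k]}$. Let $\Omega(B)$ be the subgroup that vanishes on $B$. Expanding the weights gives

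$$Z(\text{cover})=\sum_Bg(B),\qquad g(B)=|\Omega(B)|\prod_ew_e^{k_e}.$$

We have $\Omega(B)\cap\Omega(B')=\Omega(B\cup B')$ and $\Omega(B)+\Omega(B')\subseteq\Omega(B\cap B')$. Subgroups satisfy $|X||Y|=|X\cap Y||X+Y|$, so $g$ meets the first hypothesis of Fact B.

For each spanning tree $T$, with its set $D$ from Lemma 1, define

$$N_T=\Omega\big((E\setminus D)\times[k]\big),\qquad M=\max_T|N_T|.$$

The number $M$ depends on the cover but not on $B$.

Given $B$, choose a spanning tree $T$ that maximizes $\sum_{e\in T}k_e$. Then $T\cap F_j$ is a maximal forest of $F_j$ for every $j$, so

$$\sum_{e\in T}(k-k_e)=\sum_{j=1}^k\big(c(F_j)-1\big).\tag{6}$$

Restrict the elements of $\Omega(B)$ to the coordinates $(E\setminus D)\times[k]$. The kernel of this homomorphism lies in $N_T$. Its image has at most $q^{\sum_{e\notin D}(k-k_e)}$ elements. The number of off-tree edges outside $D$ is $\mu-\nu+\delta_T\le\mu-\nu+\delta$. Using (6) and $\prod_ew_e^{k_e}=\prod_jw^{F_j}$, we obtain

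$$g(B)\le M\,q^{k(\mu-\nu+\delta-1)}\prod_{j=1}^kw^{F_j}q^{c(F_j)} .$$

Fact B and (3) now give

$$Z(\text{cover})\le M\,q^{k(\mu-\nu+\delta-1)}Z^k.\tag{7}$$

For an individual cover $M$ may be large, so we bound its mean. Fix $T$. The number $|N_T|$ is the partition function of the same cover of a second factor graph. That graph has the constraints of $\mathcal N$, has no weights, and pins $s_e=0$ for $e\notin D$. Its Bethe objective is

$$\sum_aH(\beta_a)-\sum_{e\in D}(d_e-1)H(\beta_e).\tag{8}$$

Since $(V_a,A_a\setminus D_a)$ is connected, an element of $K_a$ is determined by its coordinates outside $D_a$. Hence

$$H(\beta_a)\le\sum_{e\in A_a\setminus D_a}H(\beta_e).$$

Edges outside $D$ have zero entropy. An edge of $D$ lies in $d_e$ regions and in exactly one of the sets $D_a$. Summing over $a$ therefore shows that (8) is at most zero.

By Fact A, $\limsup_k(\mathbb E|N_T|)^{1/k}\le1$. The number of spanning trees does not depend on $k$, so also $\limsup_k(\mathbb EM)^{1/k}\le1$. Averaging (7) and applying Fact A to $\mathcal N$ gives $Z_B(\mathcal N)\le q^{\mu-\nu+\delta-1}Z$. Now use (5). □

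### 5.3 Convergence of GBP

Start GBP from uniform messages and update in parallel. Messages into nodes stay uniform by symmetry. The message from region $a$ to edge $e$ is proportional to $\chi_{r_{ae}}(s_e)$, where $\chi_r(0)=1$ and $\chi_r(s)=r$ for $s\ne0$. Put

$$\eta_e=\frac1{1+w_e},\qquad r_e=\eta_e\prod_{a:\,e\in A_a}r_{ae},\qquad r_{e\setminus a}=\eta_e\prod_{a'\ne a:\,e\in A_{a'}}r_{a'e}.$$

The update $r\mapsto\hat r$ is

$$\hat r_{ae}=\frac{P_{ae}(1)}{P_{ae}(0)},\qquad P_{ae}(y)=\sum_{s\in K_a:\,s_e=y}\ \prod_{e'\in A_a\setminus e}\chi_{r_{e'\setminus a}}(s_{e'}).\tag{9}$$

The beliefs are $\beta_e\propto\chi_{r_e}$ and $\beta_a\propto\prod_{e\in A_a}\chi_{r_{e\setminus a}}$. Let $z_e$ and $z_a$ be their normalizers. The running estimate of $\log Z$ is

$$\Psi(r)=(1-\mu+\nu)\log q-\sum_e\log\eta_e+\sum_a\log z_a+\sum_e(1-d_e)\log z_e .$$

Let $r^0\equiv1$, $r^{t+1}=\widehat{r^{\,t}}$ and $Z^{(t)}=e^{\Psi(r^t)}$. Finally, let $\lambda_a=\mathbb E\,q^{\mu(\mathbf F\cap A_a)}\ge1$. For a loop,

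$$\lambda_a=1+(q-1)\prod_{e\in A_a}\rho_e .$$

THEOREM 3. *For every Edge-SRG and every zero-field ferromagnetic Potts model, the messages $r^t$ converge, and*

$$Z_{BP}\prod_a\lambda_a=Z^{(0)}\le Z^{(1)}\le\cdots\le Z_{GBP}\le Z_{sym}\le q^\delta Z,\tag{10}$$

*where $Z_{GBP}=\lim_tZ^{(t)}$. Adding an outer region never decreases $Z_{GBP}$. Moreover,*

$$\sup_w\frac{Z_{GBP}}Z=\sup_w\frac{Z_{sym}}Z=q^\delta .$$

*Proof.* Consider the random-cluster model on $A_a\setminus e$ with cluster weight $q$ and edge parameters $1-r_{e'\setminus a}$. Let $\tau$ be the probability that it connects the ends of $e$. Then

$$\hat r_{ae}=\frac{1-\tau}{1+(q-1)\tau}.$$

Connection probabilities increase with the edge parameters [6, Chapter 3]. So $r\mapsto\hat r$ is a continuous, order-preserving map of the unit cube into itself. By (9) it sends positive vectors to positive vectors. Hence $r^t$ decreases to the greatest fixed point $r^\infty$.

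We next show that $\Psi$ increases, by an argument like that of Koehler [8] for BP on Ising models. Let $\varphi(y)=(q-1)y/(1+(q-1)y)$. Then $\beta_e(s_e\ne0)=\varphi(r_{e\setminus a}r_{ae})$ and $\beta_a(s_e\neq0)=\varphi(r_{e\setminus a}\hat r_{ae})$. Differentiating,

$$\frac{\partial\Psi}{\partial\log r_{a'e}}=\sum_{a\ne a':\,e\in A_a}\big[\varphi(r_{e\setminus a}\hat r_{ae})-\varphi(r_{e\setminus a}r_{ae})\big].$$

This is nonpositive wherever $\hat r\le r$. Suppose $r>0$ and $\hat r\le r$. Every $r'$ between $\hat r$ and $r$ satisfies $\widehat{r'}\le\hat r\le r'$. Therefore

$$\Psi(\hat r)\ge\Psi(r).\tag{11}$$

The function $\Psi$ is continuous on the closed cube, so $Z_{GBP}=e^{\Psi(r^\infty)}$. At $r^\infty$ the beliefs are consistent and shift-invariant. Write $\pi_e=\beta_e(s_e\ne0)$. Then

$$H(\beta_a)=\log z_a-\sum_{e\in A_a}\pi_e\log r_{e\setminus a},\qquad H(\beta_e)=\log z_e-\pi_e\log r_e .$$

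If $r_e=0$, then $\pi_e=0$ and the corresponding products are read as zero. Substituting in (4), the coefficient of each nonzero $\pi_e$ is

$$\log\eta_e-\sum_a\log r_{e\setminus a}+(d_e-1)\log r_e=0.$$

Thus $\Psi(r^\infty)=\Phi(\beta)\le\log Z_{sym}$, and Theorem 2 gives the last inequality in (10).

With no outer regions, $e^\Psi=Z_{BP}$. Adding a region $A_a$ whose outgoing messages equal $1$ multiplies $e^\Psi$ by

$$q^{\mu(A_a)}z_a\Big/\prod_{e\in A_a}z_e.$$

By (3) applied to that region, this factor is $\lambda_a$ evaluated at the couplings $1/r_e-1\ge0$. In particular it is at least $1$. When all messages equal $1$ these couplings are the $w_e$, which gives the formula for $Z^{(0)}$.

Now add one region to a given Edge-SRG. Extend an old iterate $r^t$ by ones, and call the result $\tilde r$. In the new system, $\tilde r$ is positive, its update is at most $\tilde r$, and $\Psi$ has not decreased. By induction on $t$, it dominates the $t$-th iterate of the new system, and hence the new greatest fixed point. The iteration from $\tilde r$ therefore converges to that fixed point. By (11), the new $Z_{GBP}$ is at least the old $Z^{(t)}$. Let $t\to\infty$.

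For the last claim, choose $F$ with $\nu(F)-\mu(F)=\delta$. Put $w_e=w$ on $F$ and $w_e=0$ elsewhere. As $w\to\infty$, (3) gives

$$\frac{Z^{(0)}}Z=\frac{\prod_a\lambda_a}{\mathbb E\,q^{\mu(\mathbf F)}}\to q^{\nu(F)-\mu(F)}=q^\delta.$$

Together with (10), this proves the claim. □

Combining Theorems 1 and 3 gives our main characterization.

COROLLARY 1. *For an Edge-SRG and any $q\ge2$, the following are equivalent.*

1. *$\delta=0$.*
2. *$Z_K=Z$ for every model on every spanning tree.*
3. *$Z_{sym}\le Z$ for every zero-field ferromagnetic Potts model.*
4. *$Z_{BP}\le Z_{GBP}\le Z$ for every zero-field ferromagnetic Potts model.*

*When these hold, every iterate $Z^{(t)}$ is a lower bound on $Z$.*

## 6 Tree Robustness and Incorrect Fixed Points

By Theorem 1, the optimum is exact on trees for every cycle basis. We now identify what tree robustness adds. The following notions are from [5].

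DEFINITION 3. *A cycle basis over $\mathbb F_2$ is* fundamental *if it can be ordered as $C_1,\dots,C_\mu$ so that each $C_i$ has an edge $e_i$ lying in no earlier cycle. It is* tree exact *for $T$ if this can be done with every $e_i\notin T$. It is* tree robust *if it is tree exact for every spanning tree.*

Part (a) of the next theorem is due to Gelfand and Welling [5], and we include a short proof. Part (b) is its converse. The obstruction behind it is related to the stopping sets of erasure decoding [1].

THEOREM 4. *Consider the Loop-SRG of a fundamental cycle basis, and a spanning tree $T$.*

*(a) If the basis is tree exact for $T$, then for every model on $T$ there is a unique stationary point with positive beliefs, and it is exact on $T$.*

*(b) Otherwise, for every $\gamma>0$ there is a zero-field ferromagnetic Ising model on $T$ with a positive GBP fixed point at which the odds of disagreement across some edge of $T$ are at most $\gamma$ times their true value. The iteration (9) converges to it from all sufficiently small initial messages $r$.*

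*Proof.* (a) The edge $e_\mu$ has no potential and lies only in $C_\mu$. Let $\Phi'$ be the objective with this edge and this loop removed. By (1), $\Phi'-\Phi$ is the KL divergence of $b_{C_\mu}$ from the Markov chain along $C_\mu\setminus e_\mu$.

With the other beliefs fixed, this divergence is strictly convex in $b_{C_\mu}$, and its only stationary point is the Markov chain. There its value and its full gradient vanish. So the stationary points of $\Phi$ and $\Phi'$ correspond one to one. After $\mu$ such steps we reach the Bethe objective on $T$.

(b) Repeatedly remove a loop together with an off-tree edge of it that lies in no other remaining loop. Since the basis is not tree exact, this stops with a nonempty set $S$ of loops. Let $U$ be the set of remaining off-tree edges, so that $|U|=|S|$.

The incidence matrix of loops against off-tree edges is invertible over $\mathbb F_2$. No removed edge lies in a loop of $S$, so its $S\times U$ block is also invertible. Thus every edge of $U$ lies in at least one loop of $S$, and hence in at least two.

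Regard each edge of $U$ that lies in exactly two loops of $S$ as a link between them. The links form a forest on $S$, since a cycle of links would give columns summing to zero. For $a\in S$ and $e\in C_a$, let $h(a,e)\le|S|-1$ be the greatest length of a path in this forest that starts at $a$ and avoids $e$.

Let $\ell$ be the greatest loop length and let $0<\varepsilon\le\ell^{-2|S|}$. Take $q=2$, with $\eta_e=\varepsilon$ on $T$ and $\eta_e=1$ elsewhere. The update (9) becomes

$$\operatorname{artanh}\hat r_{ae}=\sum_{e'\in C_a\setminus e}\operatorname{artanh}r_{e'\setminus a},$$

and so

$$\max_{e'\in C_a\setminus e}r_{e'\setminus a}\le\hat r_{ae}\le\sum_{e'\in C_a\setminus e}r_{e'\setminus a}.\tag{12}$$

Define $\bar r_{ae}=\varepsilon\ell^{h(a,e)+1}$ for $a\in S$, and $\bar r_{ae}=1$ otherwise. For $a\in S$ and $e'\in C_a\setminus e$ there are three cases.

* If $e'\in T$, then $\bar r_{e'\setminus a}\le\varepsilon$.
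* If $e'\in U$ lies in at least three loops of $S$, then $\bar r_{e'\setminus a}\le(\varepsilon\ell^{|S|})^2\le\varepsilon$.
* If $e'$ links $a$ to $a'$, then $h(a',e')+1\le h(a,e)$, so $\bar r_{e'\setminus a}\le\varepsilon\ell^{h(a,e)}$.

By (12), the update of $\bar r$ is at most $\bar r$. Hence the iteration from $r\equiv0$ increases to a fixed point $r^*\le\bar r$. By monotonicity, every start between $0$ and $r^*$ has the same limit.

To see that $r^*>0$, index the loops in a fundamental order. We first show, by downward induction on $i$, that $r^*_{ie}>0$ for all $e\in C_i\setminus e_i$. Any other loop $C_j$ containing $e_i$ has $j>i$ and $e_i\ne e_j$. So $r^*_{e_i\setminus i}>0$, and (12) applies.

We then show, by upward induction, that $r^*_{ie_i}>0$. Take $e\in C_i\setminus e_i$. Its messages from earlier loops are positive by induction. Its messages from later loops $C_j$ are positive because $e\ne e_j$. Again (12) applies.

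Thus $r^*$ is a positive fixed point. It is stationary for (4) by [20]. Since $\Phi$ is shift-invariant, it is stationary among all beliefs.

Finally, the last loop of $S$ in the fundamental order has an edge $e$ lying in no other loop of $S$. This edge is not in $U$, so it is in $T$. Its true odds of disagreement are $\varepsilon$, while its belief gives $r^*_e\le\varepsilon\cdot\varepsilon\ell^{|S|}$. Choose $\varepsilon$ so that also $\varepsilon\ell^{|S|}\le\gamma$. □

COROLLARY 2. *A fundamental cycle basis is tree robust if and only if, for every binary model on every spanning tree, every positive GBP fixed point is exact on that tree.*

## 7 Choosing the Regions

**Counting number unity.** Suppose the loops span the cycle space. If there are $\mu$ of them, they form a basis and $\delta=0$. If there are more, $\delta\ge\nu-\mu>0$. For such Loop-SRGs, the rule $\sum_R\kappa_R=1$ of [20] is therefore equivalent to every statement in Corollary 1.

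**Lattices.** The $n$ plaquettes of a periodic square grid form a singular Loop-SRG in the sense of [19], since every edge lies in two of them. However, every proper subset of them is independent, and $\mu=n+1$. So $\delta=0$ and the lower bound holds. For all plaquettes of a box in the cubic lattice, $\nu-\mu$ is the number of unit cubes, and GBP can overestimate $Z$ by a factor exponential in the volume. Restricting to a cycle basis of plaquettes restores the bound.

**The best basis for the initial bound.** Suppose all $w_e>0$, and give each edge the length $-\log\rho_e$. The factor $\lambda_a$ of a loop decreases with its length. Cycle bases are the bases of a matroid, so a minimum-length cycle basis maximizes $Z^{(0)}=Z_{BP}\prod_a\lambda_a$, a first-order loop correction of the kind studied in [18].

Such a basis can be found in polynomial time [7], and by Theorem 3 further iterations only improve the bound. This gives a way of using interaction strengths to choose loops, a direction raised in [5]. It matters that Theorem 2 covers all bases, because finding a minimum-length fundamental basis is APX-hard [11].

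**Stars and fields.** A field $h_i\ge0$ favouring the value $0$ can be represented by a new node $g$, joined to each $i$ with $w_{gi}=e^{h_i}-1$. The triangles $(g,i,j)$ form a star basis of the enlarged graph. Shift-invariant beliefs on this basis are arbitrary Bethe beliefs for the variables $x_i-x_g$. Theorem 2 then reduces to the Bethe lower bound for the original model, which in zero field is the theorem of [13]. Every other cycle basis of the enlarged graph gives another lower bound.

**Tree-structured EP.** The regions $T_0\cup\{e\}$, for a base tree $T_0$ and $e\notin T_0$, give the free energy of tree-structured expectation propagation [10, 19]. Their cycles are independent, so $\delta=0$ and Theorems 1–3 apply.

## 8 Conclusion

For SRGs whose inner regions are edges and nodes, the excess measures both the worst overestimate of the Kikuchi optimum on embedded trees and the worst overestimate of GBP, run from uniform messages, on zero-field ferromagnetic Potts models. When it vanishes, as it does for every cycle basis, GBP is a convergent method that produces improving lower bounds for these models. Tree robustness has a separate role: among fundamental bases, it is exactly the condition that excludes incorrect fixed points on trees.

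Theorems 2 and 3 have two limits. They do not bound the free energy at beliefs that break the shift symmetry, and they compare GBP with BP from uniform messages, not with a symmetry-breaking Bethe optimum. For $q\ge3$ some restriction is unavoidable, since with arbitrary fields even the Bethe bound fails [13]. For $q=2$ we have not determined whether $\delta=0$ implies $Z_K\le Z$ for all attractive models with arbitrary fields. Theorem 1 shows that the condition is necessary.
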